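# Stability for Multiserver-job Systems with Many Classes: Many-server Formulas and an Exact Extension

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multiserver-job system, each job holds several servers at once. Under first-come-first-served (FCFS) scheduling, the stability region has a known closed form for two exponential classes, and for any number of exponential classes with a common rate.

We study any finite number of classes, each with its own distribution of positive durations with finite mean. Let a job need $N$ servers for time $D$, where the possible needs have greatest common divisor 1. With the workload fixed and the number of servers $n$ growing, we prove that the stability threshold is
$$\lambda^*=\frac{1}{E[ND]}\left(n-\frac{E[N(N-1)]}{2E[N]}\right)+o(1).$$
The error is exponentially small if durations are bounded away from zero. If the hazard rates and their first two derivatives are bounded and continuous, we find the next term explicitly, leaving an error of $O(n^{-2})$. For exponential durations we obtain an expansion to every order.

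We also give an exact threshold, for every $n$, when two exponential classes are joined by any number of classes whose jobs must run alone. This contains the two-class formula.

## 1 Introduction

A computing cluster serves jobs of many shapes. Some hold one core and others hold hundreds, and the number of cores a job holds is correlated with how long it runs. Under FCFS, a job that does not fit also holds up the jobs behind it. Servers then stand idle while work is waiting, so the capacity of the cluster cannot be read off from its offered load.

### 1.1 Prior multiserver-job models

Grosof, Harchol-Balter and Scheller-Wolf [9] found this capacity for two classes with exponential durations. They observed that their product form fails for three classes with distinct rates, and proposed approximating such systems as a next step. The general stability condition was still described as open in 2026 [3].

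### 1.2 Wastage and stability

Let $S=ND$ be the server-time that a job uses, and let $M$ be the largest need. As in [9], the *wastage* $W_n$ is the mean number of idle servers when the queue never empties. It determines the stability threshold through
$$\lambda^*=\frac{n-W_n}{E[S]}.$$
Clearly $0\le W_n\le M-1$. For general workloads, we know of no earlier formula that locates $W_n$ within this range.

### 1.3 Perspective: counting released servers

We index the system by the total number of servers released so far. On this clock, the number of idle servers is the undershoot of a renewal process, whatever the durations are. The difficulty is that the clock depends on the renewal process, because the jobs started determine the later releases. We show that this feedback vanishes as $n$ grows, and we compute its leading effect.

### 1.4 Contributions

Our first three results concern a fixed workload with any finite number of classes, as $n\to\infty$. The needs are normalized to have greatest common divisor 1.

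1. For all positive durations with finite mean, $W_n\to E[N(N-1)]/(2E[N])$. The convergence is exponentially fast if durations are bounded away from zero (Theorem 1).
2. For smooth bounded hazard rates with two bounded derivatives, we find the $1/n$ term. It involves the durations only through $E[S]$ and their densities at zero (Theorem 2).
3. For exponential durations with arbitrary rates, $W_n$ has an expansion to all orders in $1/n$ (Theorem 3).

Our fourth result holds for every $n$.

4. We find $\lambda^*$ exactly for two exponential classes together with any number of classes that must run alone. The added classes may have general durations (Theorem 4). With no added classes, this is the formula of [9].

We do not obtain an exact finite-$n$ formula for every three-class system.

### 1.5 Outline

Section 2 reviews prior work, Section 3 sets up the model, and Section 4 states the theorems. Sections 5–8 prove them, with two lemmas deferred to the appendices. Section 9 draws lessons about wastage, and Section 10 concludes.

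## 2 Prior work

### 2.1 Explicit stability regions

Rumyantsev and Morozov [18] solve the model with arbitrary needs and a single exponential rate. Kipnis and Robert [14] had earlier studied a model of this kind in the language of storage allocation. The work closest to ours is [9], which allows two distinct rates but only two classes. Comte and Grosof [6] explain that product form through cuts in the transition graph, treating each job's entry as a separate step. Section 8 borrows both devices.

Olliaro et al. [16] solve the system in which exponential jobs need one server and general jobs need all servers. Grosof and Ayhan [8] study many-server limits of its exponential version. Anggraito et al. [1] give a matrix solution for two classes with two-phase Coxian durations.

### 2.2 General workloads

By the saturation rule of Baccelli and Foss [2], $\lambda^*$ is the throughput of a saturated system. For Markovian workloads, this throughput can be found by solving a linear system whose size grows with $n$ [10]. Baccelli et al. [3] establish the rule for general multiserver-job workloads and estimate the throughput numerically. Neither approach gives a formula. Many-server delay analyses, such as [12], keep the load low enough to absorb the worst-case wastage.

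### 2.3 Renewal theory and averaging

Our limiting constant is the classical mean undershoot of a renewal process. Estimating unused space by renewal theory is an old idea in memory allocation; see [4, 5]. When all durations equal one constant, the model becomes next-fit bin packing [11]. Our contribution is to establish the limit for arbitrary class-dependent durations and to find the corrections to it.

Several of our tools are standard. Renewal equations describe service entries in ordinary many-server queues [17]. Free capacity is a fast variable in large loss networks [13]. Sections 6 and 7 use the perturbed test function method [15].

## 3 System model

There are $n$ servers and $K$ classes, and jobs are i.i.d. A job belongs to class $i$ with probability $p_i>0$. It then needs $n_i\le n$ servers for a positive duration with tail $\bar F_i$ and finite mean $d_i$. Different classes may have the same need. Job $k$ has class $C_k$, need $N_k$ and duration $D_k$. Write
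$$m=E[N],\qquad M=\max_i n_i,\qquad w=\frac{E[N(N-1)]}{2m}.$$

If the needs have greatest common divisor $g$, we may divide them by $g$ and use $\lfloor n/g\rfloor$ servers without changing the system. Outside Theorem 4, we therefore **assume that $\gcd(n_1,\dots,n_K)=1$**. Constants may depend on the workload, but never on $n$.

### 3.1 Non-saturated system

Jobs arrive at the points $a_1<a_2<\cdots$ of a Poisson process of rate $\lambda$. With $T_0=0$, job $k$ starts at
$$T_k=\min\Big\{t\ge \max(a_k,T_{k-1}):\ N_k+\sum_{j<k}N_j\mathbf 1\{T_j+D_j>t\}\le n\Big\}.\tag{1}$$
The system is *stable* if the mean time between arrivals to an empty system is finite. It is *unstable* if waiting times tend to infinity almost surely.

### 3.2 Saturated system

In the saturated system, every $a_k$ is $0$. Let $A(t)$ be the number of jobs started by time $t$. Let $r(t)$ be the number of idle servers and $h(t)$ the class of the first waiting job, and put $Y(t)=(r(t),h(t))$.

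The next lemma is the known saturation rule [2, 3]. Appendix A gives a short proof.

**Lemma 1.** *Almost surely, $A(t)/t$ converges to a constant $X$, and $t^{-1}\int_0^t r(s)\,ds$ converges to $W_n=n-XE[S]$. The non-saturated system is stable if $\lambda<X$ and unstable if $\lambda>X$.*

Thus $\lambda^*=X$, and from now on we work with the saturated system.

For a bounded process $V$, let $\langle V\rangle$ be the limit of $t^{-1}\int_0^tE[V(s)]\,ds$. To avoid questions of convergence, take the limit along a fixed free ultrafilter on the positive integers. This average is positive and linear, and $\langle r\rangle=W_n$.

### 3.3 Filling chain

Load jobs in order onto $s$ empty servers until one does not fit. Let $r_s$ be the number of servers left idle and $h_s$ the class of the job that does not fit. Then $Y_s=(r_s,h_s)$, for $s\ge0$, is a Markov chain on $\{(r,i):0\le r<n_i\}$:

- From $(r,i)$ with $r<n_i-1$, it moves to $(r+1,i)$.
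- From $(n_i-1,i)$, a class $i$ job starts, and the chain moves to $(0,j)$ with probability $p_j$.

Call its transition matrix $Q$. Its initial law is $\alpha(0,j)=p_j$. The chain is irreducible and, by the gcd assumption, aperiodic. Its stationary law is $\pi(r,i)=p_i/m$, under which $r$ has mean $w$.

A function $f$ of the state is *centered* if $\pi f=0$. In that case $Q^sf\to0$ geometrically.

In the saturated system, $Y(t)=Y_{n+R(t)}$, where $R(t)$ is the total need of the jobs completed by time $t$. So a class $j$ completion advances the filling chain by $n_j$ steps.

## 4 Overview of results

Our first theorem needs no assumptions beyond those of Section 3.

**Theorem 1.** *For every fixed workload as in Section 3, $W_n\to w$ as $n\to\infty$. Equivalently,*
$$\lambda^*=\frac{n-w}{E[S]}+o(1).$$
*If $P(D\ge\delta)=1$ for some $\delta>0$, the error is $O(e^{-\eta n})$ for some $\eta>0$.*

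When jobs can be arbitrarily short, a correction of order $1/n$ can appear.

**Theorem 2.** *Suppose in addition that each class has a hazard rate $\mu_i(\cdot)\in C^2[0,\infty)$, with $\mu_i$, $\mu_i'$ and $\mu_i''$ bounded. Then*
$$\lambda^*=\frac{1}{E[S]}\Big(n-w-\frac{c_1}{n}\Big)+O(n^{-2}),$$
*where*
$$c_1=\frac{E[S]}{m}\sum_{s\ge0}\big(w-E[r_s]\big)\,E[\mu_{h_s}(0)].\tag{2}$$

The hypothesis covers exponential, phase-type and lognormal durations, as well as Lomax durations with finite mean. The series involves only the filling chain, and it can be summed. Its value is
$$(\alpha\otimes\alpha)\big(I-(Q-\mathbf 1\pi)\otimes Q\big)^{-1}\big((w-r)\otimes\mu_h(0)\big).$$

For the exponential durations of [9], the error can be reduced below any power of $1/n$.

**Theorem 3.** *Suppose every class of the fixed workload is exponential, with arbitrary rates $\mu_i$. There are constants $c_2,c_3,\dots$ such that, for every $k\ge1$,*
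$$\lambda^*=\frac1{E[S]}\Big(n-w-\sum_{j=1}^k\frac{c_j}{n^j}\Big)+O(n^{-k-1}).$$
*For given needs, each $c_j$ is a rational function of the $p_i$ and $\mu_i$. It is obtained from finitely many linear equations that do not involve $n$.*

Our last theorem is exact. Let classes 1 and 2 be exponential with rates $\mu_1,\mu_2$ and needs $n_1<n_2$. Call a further class $i$ *exclusive* if $n_i\ge n_1$ and $n_i+n_1>n$, so that its jobs run alone.

Put $p_0=1-p_1-p_2$ and $\bar a=\lfloor n/n_1\rfloor$. For $0\le a\le\bar a$, define
$$b_a=\Big\lfloor\frac{n-an_1}{n_2}\Big\rfloor,\qquad \nu_a=a\mu_1+b_a\mu_2,\qquad q_a=\frac{a\mu_1}{\nu_a},$$
and let $\epsilon_a=\mathbf 1\{(a+1)n_1+b_an_2>n\}$. Let $\omega(a,b)=\binom{a+b}{a}p_1^ap_2^b$ when $0\le a\le \bar a$ and $0\le b<b_a$, and let $\omega(a,b)=0$ otherwise. Finally, put
$$\sigma_a=p_1\omega(a-1,b_a)+p_2\omega(a,b_a-1),$$
$$\tau(a,b)=\sum_{(i,j)\ne(0,0)}\binom ai\binom bj\frac{(-1)^{i+j+1}}{i\mu_1+j\mu_2}.$$

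**Theorem 4.** *Suppose classes 1 and 2 are as above and all other classes are exclusive, with arbitrary finite-mean durations. Starting from $J_{-1}=0$ and a number $\beta_0$, define*
$$\begin{aligned}
y_a&=\begin{cases}\beta_a/p_2,&\epsilon_a=1,\\ \beta_a+J_{a-1}+p_0\sigma_a,&\epsilon_a=0,\end{cases}\\
J_a&=J_{a-1}+p_0(\sigma_a-y_a),\\
\beta_{a+1}&=\frac{p_1(1-\epsilon_aq_a)y_a-J_a}{q_{a+1}}\qquad(a<\bar a).
\end{aligned}\tag{3}$$
*Exactly one $\beta_0$ solves the linear equation $\sum_a y_a=\sum_a\sigma_a$. With this choice, for every $n\ge M$,*
$$\frac1{\lambda^*}=\sum_a\frac{\beta_a+\epsilon_ap_1y_a}{\nu_a}+p_0\sum_ay_a\tau(a,b_a)+p_0^2\sum_{a,b}\omega(a,b)\tau(a,b)+\sum_{i\ge3}p_id_i.\tag{4}$$

When $p_0=0$, every $J_a$ vanishes, and the theorem reduces to
$$\frac{y_{a+1}}{y_a}=\frac{p_1(1-\epsilon_aq_a)}{p_2^{\epsilon_{a+1}}q_{a+1}},\qquad \sum_ay_a=1,\qquad \frac1{\lambda^*}=\sum_a\frac{y_a}{\nu_a}.$$
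These are the product form and the stability threshold of [9].

## 5 General durations: Proof of Theorem 1

### 5.1 Proof sketch

At a fixed time, consider the jobs that filled the last $L$ or so free servers. If none of them has finished, the idle count comes from an undisturbed run of the filling chain. We therefore need to know that these jobs started recently.

### 5.2 Ages of the jobs in service

The *age* of a job is the time since it started. For a bounded function $\varphi$, let $V_{i,\varphi}(t)$ be the sum of $\varphi(\text{age})$ over the class $i$ jobs in service. Let $U_\delta(t)$ be the number of servers held by jobs of age less than $\delta$.

Recall that $D$ is *arithmetic* with span $\delta$ if $\delta$ is the largest number such that $D\in\delta\mathbb Z$ almost surely.

**Lemma 2.**

*(a) Let $\delta$ be the span if $D$ is arithmetic, and any positive number otherwise. There are $a\in(0,\frac12]$ and $C,\eta,t_0>0$ such that*
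$$P(U_\delta(t)\le an)\le Ce^{-\eta n}\qquad\text{for all }n\ge M,\ t\ge t_0.$$

*(b) Suppose $D$ has a density, $\varphi$ is bounded, and $\varphi\bar F_i$ is right-continuous and of bounded variation. Put $v=p_i\int_0^\infty\varphi\bar F_i\,/E[S]$. Then, for every $k\ge1$,*
$$\langle|V_{i,\varphi}-nv|^k\rangle=O(n^{k/2}).$$

The proof is in Appendix B.

### 5.3 Completing the proof

Take $\delta,a,t_0$ as in Lemma 2(a). Fix $t\ge t_0$ and an integer $L$ with $M\le L\le an$. Define
$$\ell_k=n-\sum_{j\le k}N_j\mathbf 1\{T_j+D_j>t\}.$$
This sequence starts at $n$, falls in steps of size at most $M$, and tends to $-\infty$. By (1), $\ell_{A(t)}=r(t)$ and $\ell_{A(t)+1}<0$. Hence $r(t)$ is its last nonnegative term.

The first $k$ jobs determine $\ell_k$. So $k_*=\min\{k:\ell_k\le L\}$ is a stopping time for the job sequence, and $L-M<\ell_{k_*}\le L$. The jobs after $k_*$ are i.i.d. and independent of $\ell_{k_*}$.

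Let $r'$ be the number of servers left idle when these later jobs are loaded onto $\ell_{k_*}$ empty servers. By Section 3.3,
$$|E[r']-w|\le C_0\rho^L,$$
where $C_0$ and $\rho<1$ depend only on the $n_i$ and $p_i$.

We claim that $r(t)=r'$ whenever $U_\delta(t)>L$ and the $L+1$ jobs after $k_*$ all have duration at least $\delta$.

The jobs after $k_*$ hold $\ell_{k_*}-r(t)\le L$ servers at time $t$. Since $U_\delta(t)>L$, some job $j\le k_*$ has age less than $\delta$, so $T_{k_*}>t-\delta$. Each of the next $L+1$ jobs therefore finishes after time $t$, which gives
$$\ell_{k_*+j}=\ell_{k_*}-N_{k_*+1}-\dots-N_{k_*+j}\qquad(0\le j\le L+1).$$
The last of these numbers is negative, and the last nonnegative one is $r'$. This proves the claim.

Both $r(t)$ and $r'$ lie in $[0,M]$. Taking expectations and averaging over $t$ gives
$$|W_n-w|\le C_0\rho^L+M(L+1)P(D<\delta)+MCe^{-\eta n}.\tag{5}$$

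If $D$ is bounded away from zero, we can choose $\delta$ with $P(D<\delta)=0$. This includes the arithmetic case. Taking $L=\lfloor an\rfloor$ gives an exponentially small error.

Otherwise $D$ is not arithmetic, and every $\delta>0$ is allowed. In (5), let $n\to\infty$, then $\delta\to0$, then $L\to\infty$. ∎

## 6 First correction: Proof of Theorem 2

### 6.1 Preliminaries

Call $\varphi\in C^1[0,\infty)$ *regular* if $\varphi$ and $\varphi'$ are bounded. The functions $\mu_i$, $\mu_i'$ and $\mu_i^2$ are regular.

For regular $\varphi$, the derivative $(\varphi\bar F_i)'=(\varphi'-\varphi\mu_i)\bar F_i$ is integrable, so Lemma 2(b) applies. Call $\tilde V_{i,\varphi}=V_{i,\varphi}-\langle V_{i,\varphi}\rangle$ a *fluctuation*. Every fluctuation $Z$ satisfies
$$\langle Z\rangle=0,\qquad\langle|Z|^k\rangle=O(n^{k/2}).$$

The intensity of class $i$ completions is $\Lambda_i=V_{i,\mu_i}$. By Lemma 1, these completions have long-run rate $p_iX$ almost surely. The convergence also holds in mean, since completions are dominated by a Poisson process. Hence $\langle\Lambda_i\rangle=p_iX$. Also $X=n/E[S]+O(1)$.

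Put $P_j=Q^{n_j}$ and $P=\sum_jp_jP_j$. Let $u_l$ be the probability that some partial sum of the needs equals $l$, with $u_0=1$ and $u_l=0$ for $l<0$. For centered $f$, define
$$g=\sum_{k\ge0}P^kf=\sum_{l\ge0}u_lQ^lf,\qquad f_j=(P_j-I)g.$$
The series converge absolutely, $g$ and the $f_j$ are centered, and $(I-P)g=f$. Since $\Pr(h_s=i)=p_i\sum_{l=0}^{n_i-1}u_{s-l}$, we have
$$p_i\sum_{l=0}^{n_i-1}\alpha Q^lg=\sum_{s\ge0}\Pr(h_s=i)\,\alpha Q^sf.\tag{6}$$

Run the filling chain for $n_j$ steps from state $y$. Let $B_{ij}g(y)$ be the expectation of $g(\text{final state})$ times the number of class $i$ jobs started. In stationarity, each step starts a class $i$ job with probability $p_i/m$, and the next state then has law $\alpha$. Therefore
$$\sum_jp_j\,\pi B_{ij}g=\frac{p_i}{m}\sum_jp_j\sum_{l=0}^{n_j-1}\alpha Q^lg=\frac{p_i}{m}\sum_{s\ge0}\alpha Q^sf,\tag{7}$$
where the last equality is (6) summed over the classes.

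### 6.2 Moment equations

The state $Y(t)$, together with the classes and ages of the jobs in service, is a Markov process with bounded jump rate. Write $\mathcal G$ for its generator. For each test function $\Phi$ used below, both $\Phi$ and $\mathcal G\Phi$ are bounded when $n$ is fixed. Dynkin's formula then gives $\langle\mathcal G\Phi\rangle=0$.

Let $Z=\tilde V_{i,\varphi}$. Between completions, $Z$ has derivative $V_{i,\varphi'}$. It loses $\varphi(u)$ when a class $i$ job of age $u$ completes, and gains $\varphi(0)$ for each class $i$ job started. Hence
$$\mathcal G(Zg)=Z\sum_j\Lambda_j(P_j-I)g+\Gamma_Z,$$
where
$$\Gamma_Z=V_{i,\varphi'}\,g-V_{i,\varphi\mu_i}\,P_ig+\varphi(0)\sum_j\Lambda_jB_{ij}g.\tag{8}$$
Here all functions of the filling state are evaluated at $Y$. Note that $|\Gamma_Z|=O(n)$ and
$$\sum_j\Lambda_j(P_j-I)g=-Xf+\sum_j\tilde\Lambda_jf_j.$$

Now take $\Phi=Z_1\cdots Z_k\,g$ for fluctuations $Z_1,\dots,Z_k$, and expand the product at a jump. This gives
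$$X\langle Z_1\cdots Z_kf\rangle=\sum_j\langle Z_1\cdots Z_k\tilde\Lambda_jf_j\rangle+\sum_{a=1}^k\Big\langle\Gamma_{Z_a}\prod_{b\ne a}Z_b\Big\rangle+R_k.\tag{9}$$
The remainder $R_k$ collects the terms containing the jumps of at least two of the $Z_a$. Thus $R_0=R_1=0$. Jumps are bounded and occur at rate $O(n)$, so $R_k=O(n\cdot n^{(k-2)/2})$ for $k\ge2$.

We apply (9) four times. Each conclusion holds for every centered $f$, and so also for the $f_j$.

**Step 1 ($k=1$).** The right side is $O(n)$, so $\langle Zf\rangle=O(1)$ for every fluctuation $Z$. Since $\langle Z\rangle=0$, this also holds when $f$ is not centered.

**Step 2 ($k=0$).** Step 1 gives $\langle f\rangle=O(1/n)$. Consequently, for $V=V_{i,\varphi}$ with $\varphi$ regular, any function $q$ of $Y$, and any fluctuation $Z$,
$$\begin{aligned}
\langle Vq\rangle&=\langle V\rangle\langle q\rangle+\langle\tilde Vq\rangle=\langle V\rangle\,\pi q+O(1),\\
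\langle VqZ\rangle&=\langle V\rangle\langle qZ\rangle+\langle\tilde VqZ\rangle=O(n).
\end{aligned}\tag{10}$$
By (8), $\Gamma_{\tilde\Lambda_i}$ is a finite sum of such terms $Vq$.

**Step 3 ($k=3$).** The right side is $O(n^2)$, so $\langle Z_1Z_2Z_3f\rangle=O(n)$.

**Step 4 ($k=2$).** Take $Z_1=\tilde\Lambda_i$ and $Z_2=\tilde\Lambda_j$. By Step 3 and (10), the right side is $O(n)$. So $\langle\tilde\Lambda_i\tilde\Lambda_jf\rangle=O(1)$.

### 6.3 Completing the proof

Return to (9) with $k=1$ and $Z_1=\tilde\Lambda_i$. The first sum is $O(1)$ by Step 4. Evaluate $\langle\Gamma_{\tilde\Lambda_i}\rangle$ using (10). Since $\pi g=\pi P_ig=0$, only the last term of (8) contributes at order $n$. By (7), every centered $f$ therefore satisfies
$$\langle\tilde\Lambda_if\rangle=\frac{p_i\mu_i(0)}{m}\sum_{s\ge0}\alpha Q^sf+O(1/n).\tag{11}$$

With $k=0$, equation (9) reads $X\langle f\rangle=\sum_i\langle\tilde\Lambda_if_i\rangle$. Apply (11) to $f_i$. The sum telescopes:
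$$\sum_{s\ge0}\alpha Q^sf_i=-\sum_{l=0}^{n_i-1}\alpha Q^lg.$$
Using (6), we obtain
$$X\langle f\rangle=-\frac1m\sum_{s\ge0}E[\mu_{h_s}(0)]\,\alpha Q^sf+O(1/n).$$
Finally, take $f=r-w$ and divide by $X=n/E[S]+O(1)$. This gives $W_n-w=c_1/n+O(n^{-2})$. ∎

## 7 Expansion to all orders: Proof of Theorem 3

### 7.1 Choice of state descriptor

Let $x_i$ be the number of class $i$ jobs in service, and put $x_i^*=p_i/(\mu_iE[S])$. Write $p=(p_1,\dots,p_K)$, let $e_i$ be the unit vectors, and define
$$z=x+e_h-(n_h-r)\frac pm-nx^*.$$
Since $\sum_in_ix_i=n-r$, the vector $z$ lies in the space $\mathcal E=\{z:\sum_in_iz_i=0\}$. Lemma 2(b) with $\varphi=1$ gives $\langle|z|^d\rangle=O(n^{d/2})$.

At a class $j$ completion, $z$ changes by
$$v_j+\sum_k\Big(e_{C_k}-N_k\frac pm\Big),\qquad\text{where }v_j=n_j\frac pm-e_j.$$
The sum runs over the jobs that newly reach the head of the queue during the $n_j$ filling steps. Each step contributes conditional mean zero to it. So the mean jump is $v_j$ in every state, and $\sum_jp_jv_j=0$. Given $Y$, the joint law of the jump and the new filling state depends on neither $z$ nor $n$.

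Let $\Phi(z,Y)$ be a polynomial on $\mathcal E$ whose coefficients depend on $Y$. Let $\Delta_j\Phi$ be its mean change at a class $j$ completion. This is a polynomial of no higher degree, and
$$\mathcal G\Phi=\sum_j\Big(\frac{np_j}{E[S]}+\mu_jz_j+\chi_j(Y)\Big)\Delta_j\Phi,\tag{12}$$
where $\chi_j(r,h)=\mu_j\big((n_h-r)p_j/m-\mathbf 1\{h=j\}\big)$.

A *term* is an expression $n^l\Phi$, where $l\in\mathbb Z$ and $\Phi$ is homogeneous of degree $d$ in $z$, with coefficients free of $n$. Its *weight* is $2l+d$. Its average is $O(n^{\text{weight}/2})$.

### 7.2 Two reductions

**Centered coefficients.** Suppose the coefficients of $\Phi$ are centered. By Section 6.1, we can put $\Psi=E[S]\,(P-I)^{-1}\Phi$, acting coefficient by coefficient. Then (12) gives
$$\mathcal G\Psi=n\Phi+n\cdot(\text{degree}\le d-1)+(\text{degree}\le d+1).$$
Since $\langle\mathcal G\Psi\rangle=0$, the average of $n^l\Phi$ is a finite sum of averages of terms of smaller weight.

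**Constant coefficients.** Suppose $\Phi$ does not depend on $Y$ and $d\ge1$. Define $Bz=\sum_j\mu_jz_jv_j$.

In the coordinates $n_iz_i$, the map $B$ is the transposed generator of an irreducible Markov chain. That chain leaves $j$ at rate $\mu_j$ and lands at $i$ with probability $n_ip_i/m$. So all eigenvalues of $B$ on $\mathcal E$ have negative real part.

On homogeneous polynomials of degree $d$, the eigenvalues of $\Psi\mapsto Bz\cdot\nabla\Psi$ are sums of $d$ such numbers. This map is therefore invertible. Choose $\Psi$ with $Bz\cdot\nabla\Psi=\Phi$.

We have $\Delta_j\Psi=v_j\cdot\nabla\Psi+(\text{degree}\le d-2)$ and $\sum_jp_jv_j=0$. Hence
$$\mathcal G\Psi=\Phi+n\cdot(\text{degree}\le d-2)+(\text{degree}\le d-1).$$
So the average of $n^l\Phi$ is a finite sum of averages of terms of smaller degree and no larger weight.

### 7.3 Completing the proof

Start from $W_n-w=\langle r-w\rangle$ and apply the first reduction. All resulting terms have negative weight.

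Whenever a term has weight above $-2k-2$ and is not a constant multiple of a power of $n$, split it into its $\pi$-mean and its centered part. Reduce the centered part, and reduce the mean if its degree is positive.

Each reduction lowers the pair (weight, degree) lexicographically and produces finitely many terms. The procedure therefore stops. What remains consists of constant multiples of $n^{-1},\dots,n^{-k}$ and terms whose averages are $O(n^{-k-1})$. Every step solves a linear system whose entries are rational in the $p_i$ and $\mu_i$ and free of $n$.

Coefficients of an asymptotic expansion are unique. So they do not depend on $k$, and the first is given by (2). ∎

## 8 Exact stability region: Proof of Theorem 4

### 8.1 Possible transitions

We *draw* the class of each job when its predecessor starts. If the predecessor is exclusive, we postpone the draw until it finishes. This changes no start time.

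At each draw, some $a$ class 1 jobs and $b\le b_a$ class 2 jobs are in service. Call the draw *interior* if $b<b_a$, and a *frontier draw at $a$* if $b=b_a$. At an interior draw, jobs of classes 1 and 2 start at once.

Since $n_1<n_2$, we have $b_{a+1}=b_a-\epsilon_a$ for $a<\bar a$. A frontier draw at $a$ has the following outcomes.

1. **Class 1, with $\epsilon_a=0$.** The job starts, and a frontier draw at $a+1$ follows.
2. **Class 1, with $\epsilon_a=1$.** The job waits for one completion. A frontier draw follows, at $a$ with probability $q_a$ and at $a+1$ otherwise.
3. **Class 2.** The job is *blocked at $a$*. A class 2 completion leads to a frontier draw at $a$. A class 1 completion, which has probability $q_a$, leads to a frontier draw at $a-1$ if $\epsilon_{a-1}=1$. Otherwise it leaves the job blocked at $a-1$.
4. **Exclusive.** The servers drain, the job runs, and the next draw is at $(0,0)$.

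These transitions define a finite Markov chain with one recurrent class. Indeed, every state leads to a draw at $(0,0)$ if $p_0>0$, and to a draw at $(0,b_0)$ if $p_0=0$.

### 8.2 Balance equations

Let $y_a$ be the long-run number of frontier draws at $a$ per job. Let $\beta_a$ be the number of visits to "blocked at $a$" per job. We show that these frequencies satisfy (3).

The chain leaves the frontier only through an exclusive job. Every increasing lattice path from $(0,0)$ to an interior point stays in the interior. Hence interior draws at $(a,b)$ have frequency $p_0\omega(a,b)$, and entries into the frontier at $a$ have frequency $p_0\sigma_a$.

Balance at the blocked state gives
$$\beta_a=p_2y_a+(1-\epsilon_a)q_{a+1}\beta_{a+1},\tag{13}$$
with the convention $q_{\bar a+1}\beta_{\bar a+1}=0$.

Next, group together the frontier draws, the class 1 waits and the blocked states of index at most $a$. Balancing the flows into and out of this set gives
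$$p_1(1-\epsilon_aq_a)y_a-q_{a+1}\beta_{a+1}=p_0\sum_{i\le a}(\sigma_i-y_i)=J_a.\tag{14}$$

Equation (14) yields the last two lines of (3). If $\epsilon_a=1$, then (13) gives $y_a=\beta_a/p_2$. If $\epsilon_a=0$, then (13) and (14) give
$$\beta_a=(1-p_0)y_a-J_a=y_a-J_{a-1}-p_0\sigma_a.$$
This proves the first line of (3).

At $a=\bar a$ we have $\epsilon_a=q_a=1$, so (14) gives $J_{\bar a}=0$. If $p_0>0$, this says $\sum_a y_a=\sum_a\sigma_a$. If $p_0=0$, both sums equal 1.

### 8.3 Completing the proof

Under (3), $\sum_ay_a$ is an affine function of $\beta_0$. Its slope is obtained by running (3) with $\beta_0=1$ and all $\sigma_a=0$.

In that run, $y_0>0$. Suppose $y_0,\dots,y_a>0$ and $a<\bar a$. Then $J_a\le0$ and $\epsilon_aq_a<1$. Since $q_{a+1}\le1$,
$$y_{a+1}\ge\beta_{a+1}+J_a\ge p_1(1-\epsilon_aq_a)y_a>0.$$
So the slope is positive, and $\beta_0$ is unique.

Finally, $1/X$ is the long-run time per job. Each class 1 wait at $a$ and each visit to "blocked at $a$" has mean length $1/\nu_a$. By inclusion–exclusion for a maximum of exponentials, draining from $(a,b)$ takes mean time $\tau(a,b)$. An exclusive job of class $i$ then runs for mean time $d_i$. Weighting these times by their frequencies gives (4). ∎

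## 9 Lessons learned about wastage

### 9.1 In large systems, the needs determine the wastage

The examples in [9] show wastage varying strongly and nonmonotonically with the ratio of service rates. By Theorem 1, this is a finite-size effect: every fixed ratio gives the same limit. The limit is also unaffected by heavy tails, or by correlation between need and duration.

This bears on the proposal in [9] to replace many classes by two. Among workloads whose needs have gcd 1, a fixed substitute reproduces $\lambda^*$ up to $o(1)$ exactly when it preserves $E[S]$ and $E[N^2]/E[N]$.

### 9.2 Very short jobs cause the first correction

Under the hypothesis of Theorem 2, $c_1=0$ if every duration density vanishes at zero. For lognormal durations, for example, $\lambda^*=(n-w)/E[S]+O(n^{-2})$.

For a case with $c_1\neq0$, take three equally likely exponential classes with needs $1,2,3$. Then $w=2/3$ and $3u_s+2u_{s-1}+u_{s-2}=3$ for $s\ge0$. Summing (2) with this recurrence gives, for arbitrary fixed rates,
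$$\lambda^*=\frac{3n-2}{1/\mu_1+2/\mu_2+3/\mu_3}-\frac{23\mu_1+22\mu_2+15\mu_3}{216\,n}+O(n^{-2}).$$

## 10 Conclusion and Discussion

For a fixed workload with finitely many classes and positive finite-mean durations, the FCFS stability threshold has a closed form up to an error that vanishes as $n$ grows. The two-class formula also extends exactly, at every $n$, to additional classes that run alone.

Our asymptotic bounds are not uniform in the workload. They do not, in general, describe systems in which one job takes a fixed fraction of the servers. An exact formula for arbitrary three-class systems remains open, as does a uniform approximation when the needs grow with $n$.

## Appendix A: Proof of Lemma 1

By induction in (1), start times are nondecreasing functions of the arrival times.

Let $L_k$ be the time by which the first $k$ jobs have finished in the saturated system. Holding all later jobs back until $L_k$ shows that these makespans are subadditive. By Kingman's subadditive ergodic theorem, $L_k/k$ converges almost surely and in mean to a constant $\gamma$. Clearly $E[S]/n\le\gamma\le E[D]$.

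We have $T_k\le L_k\le T_k+\max_{j\le k}D_j$, and the maximum is $o(k)$ almost surely. Thus $T_k/k\to\gamma$ and $A(t)/t\to X=1/\gamma$.

The server-time used by time $t$ differs from $\sum_{k\le A(t)}N_kD_k$ by at most $n\max_{k\le A(t)}D_k$. So the time-average number of busy servers is $XE[S]$.

If $\lambda>X$, then start times in the open system grow at least as fast as $k/X$, while $a_k\sim k/\lambda$. Waiting times therefore diverge.

If $\lambda<X$, choose $k$ with $E[L_k]<k/\lambda$. Hold each block of $k$ jobs until all of it has arrived and the previous block has finished. The blocks form a stable GI/GI/1 queue, whose departures are no earlier than those of the original system.

Hence the time from the arrival of job $bk$ until the first $bk$ jobs have left is tight in $b$. The next interarrival time is an independent exponential variable. So job $bk+1$ finds the system empty with probability bounded away from zero. The jobs that find the system empty form a renewal sequence, and the elementary renewal theorem shows that its mean gap is finite. By Wald's identity, so is the mean time between them. ∎

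## Appendix B: Proof of Lemma 2

### B.1 Small errors

Call a family of random variables $Z_n(t)$ *small* if there are $C,\theta_0>0$ such that
$$E[e^{\theta Z_n(t)}]\le Ce^{Cn\theta^2}\qquad\text{for all }n\ge M,\ t\ge0,\ |\theta|\le\theta_0.$$
Bounded families are small. Linear combinations of small families are small, by Cauchy–Schwarz. If $\kappa$ is a finite signed measure and $Z_n(t)=0$ for $t<0$, then $\int Z_n(t-s)\,\kappa(ds)$ is small, by Jensen's inequality.

Taking $\theta=\pm\theta_0/\sqrt n$ shows that $E|Z_n(t)|^k=O(n^{k/2})$. Chernoff's bound shows that $P(|Z_n(t)|\ge\varepsilon n)$ decays exponentially in $n$ for each $\varepsilon>0$. Both estimates are uniform in $t$.

We use a variant of the standard exponential martingale bound [7].

**Claim.** *Fix $b>0$, and let $\xi_k\in[0,b]$ be adapted, with conditional means $\hat\xi_k$ given the past. Suppose that $U=\sum_k\xi_k$ and $\hat U=\sum_k\hat\xi_k$ are finite and that $U\le Cn+\text{small}$. Then $U-\hat U$ is small.*

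*Proof.* For $|\vartheta|\le1/b$, the conditional mean of $e^{\vartheta\xi_k}$ is at most $\exp((\vartheta+b\vartheta^2)\hat\xi_k)$. The resulting supermartingale and Fatou's lemma give
$$E\exp\big((\vartheta+b\vartheta^2)(U-\hat U)-b\vartheta^2U\big)\le1.$$
Every $\theta$ with $|\theta|\le1/(4b)$ equals $\vartheta+b\vartheta^2$ for some $|\vartheta|\le2|\theta|$. So
$$E\exp\big(\theta(U-\hat U)-4b\theta^2U\big)\le1.$$
Apply this at $2\theta$ and use Cauchy–Schwarz. For $|\theta|\le1/(8b)$,
$$E[e^{\theta(U-\hat U)}]\le\big(E[e^{16b\theta^2U}]\big)^{1/2}.$$
The hypothesis on $U$ bounds the right side by $C'e^{C'n\theta^2}$ for all sufficiently small $|\theta|$. ∎

### B.2 From jobs in service to start times

For a function $\psi$ on $\mathbb R$, write $A_\psi(t)=\sum_{k\ge1}\psi(t-T_k)$.

Let $\varphi$ be bounded, and suppose that $\psi=\varphi\bar F_i\mathbf 1_{[0,\infty)}$ has bounded variation. We show that
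$$V_{i,\varphi}(t)-p_iA_\psi(t)\quad\text{is small.}\tag{15}$$
By adding and subtracting a constant, we may assume $\varphi\ge0$.

Let $\xi_k$ be the contribution of job $k$ to $V_{i,\varphi}(t)$. The first $k-1$ jobs and $C_k$ determine $T_k$. Given them, $\xi_k$ has mean $\hat\xi_k=\mathbf 1\{C_k=i\}\psi(t-T_k)$. Since $\sum_k\xi_k\le n\|\varphi\|_\infty$, the Claim shows that $\sum_k(\xi_k-\hat\xi_k)$ is small.

Next let $\zeta_k=\mathbf 1\{C_k=i\}\psi(t-T_{k-1})$. Start times are nondecreasing, so $\sum_k|\zeta_k-\hat\xi_k|$ is at most the total variation of $\psi$. In particular, $\sum_k\zeta_k\le Cn+\text{small}$.

Given the first $k-1$ jobs, $\zeta_k$ has mean $p_i\psi(t-T_{k-1})$. These means sum to $p_i\psi(t)+p_iA_\psi(t)$. A second application of the Claim proves (15).

Now put $H=\sum_ip_in_i\bar F_i\mathbf 1_{[0,\infty)}$, so that $\int H=E[S]$. The number of busy servers is within $M$ of $n$. Applying (15) with $\varphi=n_i$ and summing over $i$ gives
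$$A_H(t)=n+\text{small}\qquad(t\ge0).$$
Also $A_H(t)=0$ for $t<0$. So, for every finite signed measure $\kappa$ on $\mathbb R$,
$$A_{\kappa*H}(t)=\int A_H(t-s)\,\kappa(ds)=n\,\kappa((-\infty,t])+\text{small}.\tag{16}$$
Fubini's theorem applies because $\sup_tE[A_H(t)]<\infty$.

### B.3 Inverting the convolution

We use three classical theorems of Wiener [19].

- **(W1)** A sequence in $\ell^1(\mathbb Z)$ whose Fourier series has no zero has a convolution inverse in $\ell^1(\mathbb Z)$.
- **(W2)** Suppose a measure on $\mathbb R$ is the sum of an integrable density and a nonzero atom at the origin. If its Fourier transform has no zero, it has a convolution inverse of the same form.
- **(W3)** If the Fourier transform of a function in $L^1(\mathbb R)$ has no zero, its translates span a dense subspace of $L^1(\mathbb R)$.

Let $G$ be the probability law on $(0,\infty)$ with tail $H/m$. It has the same null sets as the law of $D$. Writing hats for Fourier transforms, we have $\hat H(0)=E[S]$ and
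$$\hat H(\xi)=\frac{m(1-\hat G(\xi))}{\mathrm i\xi}\qquad(\xi\ne0).$$
So $\hat H$ has no zero unless $D$ is arithmetic.

**Proof of part (a).** It suffices to find a finite signed measure $\kappa$ such that
$$\kappa(\mathbb R)>0\qquad\text{and}\qquad\kappa*H\le H\mathbf 1_{[0,\delta)}\ \text{ everywhere}.\tag{17}$$
Indeed, (15) and (16) then give $U_\delta(t)\ge n\kappa((-\infty,t])+\text{small}$. Take $a=\frac12\min(\kappa(\mathbb R),1)$, and choose $t_0$ so that $\kappa((-\infty,t])\ge\frac34\kappa(\mathbb R)$ for $t\ge t_0$.

Suppose first that $D$ is arithmetic, and rescale time so that $\delta=1$. Then $H$ is constant on each interval $[j,j+1)$. The sequence $H(j)$ has Fourier series $m(1-\hat G(\xi))/(1-e^{-\mathrm i\xi})$, with value $E[S]$ at $0$. This has no zero, because the span is 1. By (W1), some summable $\kappa$ on $\mathbb Z$ satisfies $\kappa*H=H\mathbf 1_{[0,1)}$. Integrating gives $\kappa(\mathbb R)>0$.

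Now suppose that $D$ is not arithmetic. Shrinking $\delta$ only strengthens (17), so assume $H(\delta)>0$. Let $b=\mathbf 1_{[0,\delta/2)}$. Then
$$b\le \frac H{H(\delta)},\qquad b*b\le\frac{\delta}{2H(\delta)}H\mathbf 1_{[0,\delta)}.$$
By (W3), for any $\varepsilon>0$ we can write $b=\kappa_0*H+e$, where $\kappa_0$ is finitely supported and $\|e\|_1\le\varepsilon$. Therefore
$$b*b=(\kappa_0*b)*H+e*b\ \ge\ \kappa_1*H,\qquad\text{where }\kappa_1=\kappa_0*b-\frac{|e|}{H(\delta)}.$$
For small $\varepsilon$,
$$\int\kappa_1\ \ge\ \frac\delta2\cdot\frac{\delta/2-\varepsilon}{E[S]}-\frac{\varepsilon}{H(\delta)}\ >\ 0.$$
The measure with density $2H(\delta)\kappa_1/\delta$ satisfies (17).

**Proof of part (b).** Consider the signed measure $\chi=H(u)\,du+dH$. Since $G$ has a density, $\chi$ consists of an atom $m$ at the origin and an integrable density. Its transform is $(1+\mathrm i\xi)\hat H(\xi)$, which has no zero. So $\chi$ is invertible by (W2).

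With $\psi=\varphi\bar F_i\mathbf 1_{[0,\infty)}$, put
$$\kappa=\chi^{-1}*\big(\psi(u)\,du+d\psi\big).$$
Then $\hat\kappa\hat H=\hat\psi$, so $\kappa*H=\psi$ almost everywhere. Both sides are right-continuous, so they agree everywhere. Also $\kappa(\mathbb R)=\int\psi/E[S]$.

By (15) and (16),
$$V_{i,\varphi}(t)=nv-np_i\,\kappa((t,\infty))+\text{small}.$$
For fixed $n$, the middle term vanishes as $t\to\infty$, so it does not affect time averages. The moment bound for small families finishes the proof. ∎
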